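# Entropy Numbers for Smooth MLPs: A Depth Hierarchy

Claude

*Autonomous unpublished manuscript*

Multilayer perceptrons with a very smooth activation function and $\ell_1$ constraints on their weights have been thought to share the entropy rate of networks with a single hidden layer. We show that smoothness alone does not guarantee this. For the Gaussian, the error function and the sine, the polynomial rate of the entropy numbers can change at every layer.

There are three results. First, on a suitable input set one hidden layer gives metric entropy at most $\epsilon^{-1-o(1)}$, while two attain the worst possible exponent 2. Secondly, the exponents at all depths can be prescribed simultaneously within a range, and in particular can increase strictly forever. Finally, the convex hull of a class of binary hypotheses can have a strictly smaller exponent than the convex hull of its pairwise products. The last two results are derived from a separation between rank and communication complexity.

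## 1 Introduction

Smola, Elisseeff, Schölkopf and Williamson [2000] bound the entropy numbers of convex combinations by placing both the data and the weights in ellipsoids, and then pass these bounds through the layers of a network. For kernels on $\mathbb R^d$ with rapidly decaying spectra they conclude that an MLP has the same asymptotic capacity as a network with one hidden layer (their Corollary 21.17). Is this a property of the smooth nonlinearity, or of the finite dimensional input? The distinction matters when the inputs are the outputs of an infinite class of base hypotheses, as in boosting and linear programming machines.

Existing results do not decide the question. The convex hull of a class of VC dimension $V$ has metric entropy $O(\epsilon^{-q(V)})$, where

$$q(V):=\frac{2V}{V+1}$$

(cf. [Ball and Pajor, 1990, Carl et al., 1999]). For norm constrained networks [Bartlett, 1998], general upper bounds have exponent 2 at every depth [Golowich et al., 2018, Nakhleh and Nowak, 2026]. The lower bounds of Nakhleh and Nowak are inherited from shallow networks. Depth separations such as that of Safran [2026] concern the width needed by ReLU networks.

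For analytic maps the evidence points to depth being free. Improving on Cohen and DeVore [2016], Li and Zhang [2026] show that holomorphic maps between Banach spaces preserve the algebraic rate of Kolmogorov widths. Composition with an activation function, however, is not a holomorphic map on $L_2$. We know of no earlier example in which a second or later analytic layer raises an entropy exponent.

Section 2 collects the tools. Section 3 treats the second hidden layer. Section 4 constructs the set systems used for the hierarchy in Section 5 and for products in Section 6. The proofs are in the appendix, together with a remark explaining why a hierarchy needs real valued inputs.

## 2 Tools from Convexity and Function Theory

Let $F$ be a class of functions $\mathcal X\to[-1,1]$. We write $\mathrm{co}$ for the absolutely convex hull and $F^j$ for the class of products of $j$ members of $F$, with $F^0=\{1\}$. The $l$-fold iterates of $\exp$ and $\log$ are $\exp^{[l]}$ and $\log^{[l]}$. Constants $c,C>0$ may change from line to line.

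**Definition 1 Networks.** Throughout, $\sigma$ is a nonconstant entire function, real on $\mathbb R$, with $|\sigma(u+iv)|\le Ce^{Cv^2}$. Examples are $e^{-z^2}$, $\operatorname{erf}z$ and $\sin z$. For $\Lambda>0$ put

$$\mathrm{MLP}_0=\Lambda\,\mathrm{co}F,\qquad \mathrm{MLP}_{l+1}=\Lambda\,\mathrm{co}\{\sigma(f+b): f\in\mathrm{MLP}_l,\ b\in\mathbb R\}.$$

Our classes $F$ will be countable. Thus $\mathrm{MLP}_l$ is the usual class of $\ell_1$ constrained networks with $l$ hidden layers of unlimited width, on a subset of $[-1,1]^{\mathbb N}$.

**Definition 2 Entropy Exponents.** For a bounded class $H$ let

$$p(H)=\limsup_{\epsilon\to0}\frac{\log\log\sup_\mu\mathcal N(\epsilon,H,L_2(\mu))}{\log(1/\epsilon)},$$

where $\mu$ ranges over finitely supported probability measures. Put $p_l=p(\mathrm{MLP}_l)$.

The same exponent governs the fat shattering dimension. One direction is elementary. The other is the bound $\log\mathcal N(\epsilon)\le C\,\mathrm{fat}_{c\epsilon}\log(2/\epsilon)$ of Mendelson and Vershynin [2003]. Up to logarithms of $m$, it therefore also governs the $\ell_\infty^m$ covering numbers [Alon et al., 1997]. A symmetric convex class $\epsilon$-shatters $I$ if and only if its restriction to $I$ contains $[-\epsilon,\epsilon]^I$.

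If $p_0\le2$, then $p_l\le2$ for all $l$. Indeed, the shifts of $\sigma$ are uniformly bounded and Lipschitz, and convex hulls in Hilbert space preserve entropy bounds $O(\epsilon^{-q})$ with $q>2$ [Carl et al., 1999].

For upper bounds we use feature maps. Let $H$ be a class on a set $I$ of $M$ points, and write $\kappa=1+\log M$. Consider all $\Phi:I\to\ell_2$ with $\|\Phi(x)\|\le1$ and all $W\subset\ell_2$ such that each $h\in H$ equals $\langle\mathbf w,\Phi(\cdot)\rangle$ for some $\mathbf w\in W$. With $\mathbf g$ standard Gaussian, put

$$\gamma(H)=\inf\sup_{\mathbf w\in W}\|\mathbf w\|,\qquad \lambda(H)=\inf\mathbb E\sup_{\mathbf w\in W}|\langle\mathbf g,\mathbf w\rangle|.$$

Both quantities are familiar in discrepancy theory [Matoušek et al., 2020, Dadush et al., 2018].

**Proposition 3 Rules for Factorizations.**

(a) $\gamma$ is subadditive under sums and unions and submultiplicative under products. It is bounded by each of
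$$\sup_h\|h\|_{\ell_2},\qquad \max_x\Big(\sum_hh(x)^2\Big)^{1/2},\qquad \sqrt{\dim\operatorname{span}H}\,\sup_h\|h\|_\infty .$$

(b) $\lambda(H)\le C\gamma(H)\sqrt{\log 2|H|}$ and $\lambda(H)\le C\sqrt\kappa\,\sup_h\|h\|_{\ell_1}$.

(c) $\lambda(\overline{\mathrm{co}}H)=\lambda(H)$, and $\lambda(\sum_jH_j)\le\sum_j\theta_j^{-1/2}\lambda(H_j)$ whenever $\theta_j>0$ and $\sum_j\theta_j\le1$.

(d) If $\overline{\mathrm{co}}H\supset[-\epsilon,\epsilon]^I$, then $\epsilon M\le 2\lambda(H)$.

Lower bounds follow from a volume estimate.

**Proposition 4 Many Directions.** For $h_1,\dots,h_N$ in a Hilbert space let $T_1=N^{-1}\sum_i\|h_i\|^2$ and $T_2=N^{-2}\sum_{i,j}\langle h_i,h_j\rangle^2$. If $D$ is an integer with $1\le D\le T_1^2/(4T_2)$, then
$$\log\mathcal N\big(c\sqrt{T_1/D},\mathrm{co}\{h_i\}\big)\ge D.$$

Depth enters our arguments only through growth in the complex plane.

**Proposition 5 Growth of Networks.**

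(a) There are entire functions $\mathcal A_l(r)=\sum_ja_{l,j}r^j$ with $a_{l,j}\ge0$, depending only on $\sigma$ and $\Lambda$, such that on every finite set
$$\mathrm{MLP}_l\subset\sum_ja_{l,j}\,\overline{\mathrm{co}}F^j.$$
They satisfy $\mathcal A_l(r)\le\exp^{[l]}(C_lr^2)$ for $r\ge1$.

(b) For $l\ge1$ there is an entire $\psi_l$, depending only on $\sigma$ and $\Lambda$, with $\psi_l(f)\in\mathrm{MLP}_l$ for all $f\in\mathrm{co}F$ and
$$|c_k|\ge(\log^{[l-1]}k)^{-2k}\quad\text{for infinitely many }k.\tag{1}$$
Here $(c_k)$ may be taken to be either the Taylor coefficients of $\psi_l$ or the coefficients in $\psi_l(\frac12\cos\phi)=\sum_kc_k\cos k\phi$.

Our examples are *glued* from finite classes $F_t$ on disjoint finite sets $\mathcal X_t$: each function is extended by zero, and $F=\bigcup_tF_t$. Lower bounds for the components pass to $F$ by restriction. Upper bounds pass as follows.

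**Proposition 6 Gluing.** Fix $l$, $B$ and $\alpha\in(0,1)$. Suppose that for all but finitely many $t$, every $I\subset\mathcal X_t$ has a subset $I'$ with $|I'|\ge|I|/4$ such that
$$a_{l,j}\,\lambda(F_t^j|_{I'})\le B\,2^{-j}|I|^\alpha\quad\text{for all }j\ge1.$$
Then $p_l\le1/(1-\alpha)$.

We always check this hypothesis by means of $a_{l,j}r^j\le2^{-j}\mathcal A_l(2r)$.

## 3 The Second Hidden Layer

**Theorem 7 Two Layers Against One.** For every $\sigma$ as in Definition 1 there is a class $F$ such that, for all $\Lambda>0$,
$$p_1\le1\qquad\text{and}\qquad p_2=2.$$

In regression with worst case design, the exponent $p$ corresponds to the squared error rate $m^{-2/(2+p)}$ [Rakhlin et al., 2017]. In these terms the second layer changes $m^{-2/3}$ into $m^{-1/2}$, however small its weights are.

The components of $F$ are polynomial kernels, restricted to exponentially many random points. The few large kernel values are isolated from one another, and their effect is felt only in very high powers. The Taylor coefficients of one layer are at most $C^kk^{-k/2}$, which suppresses these powers. Those of two layers can be as large as $k^{-o(k)}$.

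## 4 Sparse Set Systems of Low Rank

Beyond the second layer, the coefficients in (1) differ only by iterated logarithms. To detect such differences we need a factor that makes a class sparse and is unchanged by taking powers. It must therefore be an indicator function. We also need it to have low rank.

We identify a system of sets $G_y$ with its bipartite incidence graph.

**Proposition 8 Sparse Systems of Low Rank.** For every $w\in\mathbb N$ and $\xi>0$ there is $V^*$ with the following property. Let $V\ge V^*$, let $Q$ be a power of two, and put $N=\lfloor Q^V\rfloor$. There is a random system of $N$ sets $G_y$ on $N$ points which, for each fixed $\eta\in(0,\frac12]$, satisfies the following with probability tending to one as $Q\to\infty$.

(a) The incidence matrix has rank at most $Q^{\xi V}$.

(b) $N/(4Q)\le|G_y|\le4N/Q$, and $|G_y\cap G_{y'}|\le8N/Q^2$ for $y\ne y'$.

(c) Every nonempty subgraph with at most $Q^{1-\eta}$ vertices on one side has a vertex of degree less than $s=2\lceil8V/\eta\rceil$.

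(d) For every set $I$ of $M\ge Q^{2w+2}$ points there is a set $J$ of at most $Q^{w+1}$ indices such that any $w+1$ sets with distinct indices outside $J$ have fewer than $M/Q^w$ common points in $I$.

Properties (b) to (d) are what one expects of a random graph of density $1/Q$. The difficulty is to combine them with (a), since the obvious matrices of low rank contain large constant blocks. Matrices without such blocks go back to Nisan and Wigderson [1995].

**Proposition 9 Functions Supported on the Sets.** Assume (b) and (c).

(a) Let $F$ contain, for each $y$, at most $k_0$ functions bounded by 1 and vanishing off $G_y$, and no others. On any set $I$ of $M$ points,
$$\lambda(F^j|_I)\le C^j\sqrt\kappa\,\big(1+M/Q^{1-\eta}\big)^{1/2},\qquad C=C(V,\eta,k_0).\tag{2}$$

(b) If $2^n\ge N$ and $N$ is large, there are labels $\mathbf u_x,\mathbf v_y\in\{0,1\}^n$ such that the functions $\chi_y(x)=1_{G_y}(x)(-1)^{\langle\mathbf u_x,\mathbf v_y\rangle}$ satisfy
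$$\log\mathcal N\big(c(NQ)^{-1/2},\mathrm{co}\{\chi_y\}\big)\ge cN\tag{3}$$
in $L_2$ of the uniform measure.

Since $M\le N\le Q^V$, both bounds correspond to the exponent $q(V)$ as $\eta\to0$. The signed functions $\chi_y$ attain this exponent. The unsigned indicators do not, because of their low rank.

## 5 Multilayer Networks of Any Depth

We now encode the signs so that a network can recover them only from a prescribed depth onwards.

**Theorem 10 Prescribed Exponents at All Depths.** For every $w\in\mathbb N$ there is $V^*$ such that the following holds. Given $\sigma$ as in Definition 1 and real numbers
$$V^*\le V_0\le V_1\le V_2\le\dots\le wV_0,$$
there is a class $F$ such that
$$p_l=\frac{2V_l}{V_l+1}\qquad\text{for all }l\ge0\text{ and all }\Lambda>0.$$

A strictly increasing sequence gives one input set on which every additional Gaussian layer raises the exponent. No choice of weight bounds at depth $l$ then makes up for the missing layer.

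One may also let the sequence stay constant for any finite number of steps and then multiply it by $w$. Thus agreement of the exponents at the first hundred depths does not imply agreement at the next.

## 6 Products of Binary Hypotheses

The same systems show that even multiplication does not respect the entropy rates of convex hulls. For binary $F$, the class $F^k$ consists of the $k$-fold intersections. The discrepancy of $F$ on $I$ is $\min_{\varepsilon\in\{\pm1\}^I}\sup_{f\in F}|\sum_{x\in I}\varepsilon_xf(x)|$.

**Theorem 11 Intersections Raise the Exponent.** For every $k\ge2$ and $\delta>0$ there are $V'\ge1$, $V\ge(k-\delta)V'$ and a $\{0,1\}$-valued class $F$ of finite VC dimension such that
$$p(\mathrm{co}F)\le q(V'),\qquad p(\mathrm{co}F^k)=q(V).$$
Moreover, $F$ has discrepancy at most $M^{\frac12-\frac1{2V'}+o(1)}$ on every set of $M$ points. For infinitely many $M$, the class $F^k$ has discrepancy at least $M^{\frac12-\frac1{2V}-o(1)}$ on some set of $M$ points.

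In contrast, the classical discrepancy bound in terms of the dual shatter function [Matoušek et al., 1993] has the same exponent for $F$ and $F^k$.

## 7 Discussion

Smoothness of the activation function does not make depth free. The entropy exponent of a network is not determined by the exponents of all shallower networks on the same inputs. A concatenation theorem that preserves rates in general must therefore use further information about the geometry of the input set.

Our input sets are infinite dimensional and specially constructed, so the results do not contradict Corollary 21.17 of Smola et al. [2000] for inputs in $\mathbb R^d$. The lower bounds hold along sequences of scales, as in Definition 2. The exponents in Theorem 10 are close to 2, and we do not know how small the exponents of an infinite hierarchy can be. Activations with complex poles, such as $\tanh$, are not covered.

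## 8 Appendix: A Remark on Binary Base Classes

For a binary class of finite VC dimension, only the first hidden layer can raise the exponent. The argument is a degree reduction of the kind used by Gurvits [1997].

The dual VC dimension is finite [Assouad, 1983], so for some $v$ any $v+1$ members of $F$ have an empty Venn cell. Expanding the indicator of this cell expresses their product as a signed sum of fewer than $2^{v+1}$ shorter products. Hence $F^j\subset2^{(v+1)j}H$, where $H=\mathrm{co}(F^0\cup\dots\cup F^v)$. Proposition 5(a) gives $p_l\le p(H)$.

Conversely, the functions $z\mapsto\sigma(\langle a,z\rangle+b)$ with $\|a\|_1\le\Lambda$ span all functions on $\{0,1\}^v$. To see this, differentiate at $a=0$ and note that $\sigma$ is not a polynomial. Thus $H\subset C\,\mathrm{MLP}_1$, and $p_l\le p_1$.

## 9 Appendix: Proofs

**Proof (Proposition 3)** Part (a) lists standard properties of the $\gamma_2$ norm. The last of them follows from John's theorem. Part (b) is the Gaussian maximal inequality, applied for the second bound with $\Phi(x)=e_x$. For (c), use the feature map $\bigoplus_j\theta_j^{1/2}\Phi_j$.

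For (d), project $W$ onto the span of $\Phi(I)$. The Gram matrix $\Gamma$ of the $\Phi(x)$ is invertible, and $(\Gamma^{-1})_{xx}\ge1/\Gamma_{xx}\ge1$. A standard Gaussian vector in the span is $\sum_x\zeta_x\Phi(x)$ with $\zeta\sim N(0,\Gamma^{-1})$. The Gaussian width of $W$ is therefore at least $\epsilon\,\mathbb E\|\zeta\|_1\ge\epsilon M\sqrt{2/\pi}$. ■

**Proof (Proposition 4)** For an orthogonal projection $P$ of rank at most $D$, Cauchy–Schwarz gives $N^{-1}\sum_i\|Ph_i\|^2\le\sqrt{DT_2}\le T_1/2$. So we can choose $D$ of the vectors successively, each at distance at least $\sqrt{T_1/2}$ from the span of its predecessors. Their absolutely convex hull has $D$-dimensional volume at least $(2T_1)^{D/2}/D!$. A ball of radius $\epsilon$ has volume at most $(C\epsilon/\sqrt D)^D$. ■

**Proof (Proposition 5)** (a) Put $s_j=\sup_{b\in\mathbb R}|\sigma^{(j)}(b)|/j!$. Cauchy's estimate on circles of radius $2r$ gives $\sum_js_jr^j\le Ce^{Cr^2}$. Define $\mathcal A_0(r)=\Lambda r$ and $\mathcal A_{l+1}=\Lambda\sum_js_j\mathcal A_l^j$. Both assertions follow by induction, using $\mathrm{co}F^i\cdot\mathrm{co}F^j\subset\mathrm{co}F^{i+j}$.

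(b) Let $\psi_0(z)=\Lambda z$ and $\psi_{l+1}=\Lambda\sigma(\psi_l-\psi_l(0))$. Write $\mathfrak M(r,\cdot)$ for the maximum modulus. Since $\sigma$ is nonconstant and bounded on $\mathbb R$, the Phragmén–Lindelöf principle gives $\mathfrak M(r,\sigma)\ge e^{cr}$ for large $r$.

A lemma of Pólya [1926] states that
$$\mathfrak M(r,f\circ g)\ge\mathfrak M\big(c\,\mathfrak M(r/2,g),f\big)$$
for entire $f,g$ with $g(0)=0$, where $c$ is absolute. Hence $\mathfrak M(r,\psi_l)\ge\exp^{[l]}(cr)$ for large $r$.

For either choice of coefficients, $\mathfrak M(r,\psi_l)\le\sum_k|c_k|(5r)^k$ when $r\ge1$. Suppose (1) failed for all large $k$. Then the terms with $k\ge\exp^{[l-1]}(\sqrt{10r})$ would be at most $2^{-k}$. This would give $\log\mathfrak M(r,\psi_l)\le C\exp^{[l-1]}(\sqrt{10r})\log r$, contradicting the lower bound. ■

**Proof (Proposition 6)** Suppose $\mathrm{MLP}_l$ $\epsilon$-shatters $M$ points. Discard the boundedly many points in exceptional components, and pass to $I'$ in each other component. At least $M/4-C$ points remain.

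For $j\ge1$, the nonzero members of $F^j$ belong to the classes $F_t^j$. Place their factorizations in orthogonal spaces. The radius of a set is at most a constant times its Gaussian width. By Gaussian concentration, a union of at most $M$ sets therefore has width at most $C\sqrt\kappa$ times the largest of their widths.

Proposition 5(a) and Proposition 3(c) with $\theta_j=2^{-j-1}$ now give $\lambda(\mathrm{MLP}_l)\le C\sqrt\kappa M^\alpha$ on the remaining points. Proposition 3(d) gives $\epsilon\le C\sqrt\kappa M^{\alpha-1}$. ■

**Proof (Theorem 7)** We build one component for each integer $d\ge4$. Take $\psi_2$ for $\Lambda=1/d$, and choose $k$, large in terms of $d$, such that its Taylor coefficient $c_k$ satisfies (1). Put
$$K=\lceil(k\log^2k)^{1/d}\rceil,\qquad L=K^d,\qquad n=KL,\qquad N=\lfloor e^L\rfloor .$$
Draw $N$ vectors $x$ and $N$ vectors $y$, all independent and standard Gaussian in $\mathbb R^n$. The points of the component are the $x$. Its functions are
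$$f_y=U_y^d/K,\qquad U_y(x)=\langle x,y\rangle/\sqrt{nL}.$$

*Step 1: properties of the sample.* The following hold with probability tending to one as $k\to\infty$, with absolute constants.

1. All the vectors have norm at most $2\sqrt n$, and $|U_y(x)|\le C$. In particular $|f_y|\le1$.
2. For every set $I$ of $m$ vectors $x$, all but at most $m/4$ of the $y$ can be written as $y'+y''$ with $\|y''\|\le C\sqrt L$ and $\max_{x\in I}|\langle x,y'\rangle|\le C\sqrt{n\log2m}$. The same holds with $x$ and $y$ exchanged.
3. For every such $I$ there are decompositions $x=x'+x''$ with $\sum_{x\in I}\|x''\|^2\le4mL$ and the following property. For every unit vector $v$, the vector $(\langle x',v\rangle)_{x\in I}$ is the sum of one with $\ell_2$ norm at most $C\sqrt n$ and one with $\ell_\infty$ norm at most $C\sqrt{\log2m}$.

Property 1 is a union bound. For the others, recall that a standard Gaussian vector is farther than $t$ from a set of measure at least $1/2$ with probability at most $e^{-t^2/2}$.

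In property 2, the admissible $y'$ form such a set once the $x$ are fixed. With $t=\sqrt{40L}$, each $y$ fails with probability at most $N^{-20}$. More than $m/4$ fail with probability at most $N^{-19m/4}$, and there are at most $N^m$ sets $I$.

For property 3, consider the $m\times n$ matrices in which, for every $u$, every $u$ rows have operator norm at most $C_1(\sqrt n+\sqrt{u\log2m})$. The usual tail bound for Gaussian matrices and a union bound show that these matrices have measure at least $1/2$ for a suitable $C_1$. Apply such a matrix to $v$, and suppose that $u$ entries exceed $2C_1\sqrt{\log2m}$ in modulus. Their $\ell_2$ norm $a$ satisfies $a\le C_1\sqrt n+a/2$, as required. Concentration in $\mathbb R^{mn}$ with $t=2\sqrt{mL}$ gives failure probability at most $N^{-2m}$ for each $I$.

*Step 2: one hidden layer.* Let $I$ have $M$ points, and let $J$ be the set of $y$ that are exceptional for $I$ in property 2. Remove from $I$ the points that are exceptional for $J$ and those with $\|x''\|^2>8L$ in property 3. The remainder $I'$ has at least $M/4$ points.

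For $y\notin J$, split $\langle x,y\rangle=\langle x,y'\rangle+\langle x',y''\rangle+\langle x'',y''\rangle$ and apply property 3 to the middle term. For $y\in J$, use the decomposition of $x$ relative to $J$ from property 2. On $I'$ this gives
$$U_y=b_y+s_y+r_y+e_y,$$
where $e_y=0$ for $y\notin J$, $s_y=r_y=0$ for $y\in J$, and
$$\|b_y\|_\infty\le C\sqrt{\kappa/L},\qquad\|s_y\|_{\ell_2}\le C,\qquad\gamma(\{r_y\})\le CK^{-1/2},\qquad\gamma(\{e_y\})\le C.$$

Since $\gamma(\{U_y\})\le4\sqrt K$, we also have $\gamma(\{b_y\})\le C\sqrt K$. Thus $\gamma(\{b_y\}^i)$ is bounded both by $(C\sqrt K)^i$ and by $\sqrt M(C\sqrt{\kappa/L})^i$. The geometric mean with weight $4/d$ on the second bound yields
$$\gamma(\{b_y\}^i)\le M^{2/d}(C\zeta)^i,\qquad\zeta=\kappa^{2/d}K^{-3/2}.$$
As $\kappa\le2K^d$, we have both $\zeta\le C\kappa^{1/(2d)}$ and $\zeta\le C\kappa^{1/d}K^{-1/2}$.

Expand $U_{y_1}^d\cdots U_{y_j}^d$ into $4^{dj}$ words in the letters $b,s,r,e$. For each word we bound the class obtained as the $y_i$ vary, using Proposition 3(b).

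- If $s$ occurs at least twice, the functions have $\ell_1$ norm at most $C^{dj}$. So $\lambda\le C^{dj}\sqrt\kappa$.
- The tuples lying entirely in $J$ give at most $M^j$ functions, with $\gamma\le C^{dj}M^{2/d}\kappa^{j/2}$. So $\lambda\le C^{dj}M^{2/d}\kappa^{(j+1)/2}$.
- In the remaining case some $y_i$ lies outside $J$ and $s$ occurs at most once. A nonzero term then has at least $d-1$ letters from $\{b,r\}$. Hence $\gamma\le C^{dj}M^{2/d}K^{-(d-1)/2}\kappa^{1+j/2}$. There are at most $e^{jL}$ functions, so $\lambda\le C^{dj}M^{2/d}\sqrt K\,\kappa^{1+j/2}$.

Sum these bounds by Proposition 3(c) and divide by $K^j$. Once $K$ is large in terms of $d$,
$$\lambda(F_d^j|_{I'})\le\kappa M^{2/d}\big(C^d\sqrt{\kappa/K}\big)^j\le\kappa M^{2/d}(\sqrt\kappa/d)^j.$$
Multiplying by $a_{1,j}$ gives at most $C2^{-j}\kappa M^{2/d}e^{C\kappa/d^2}$, where $C$ depends only on $\sigma$ and $\Lambda$. Proposition 6 applies with every $\alpha\in(0,1)$. Hence $p_1\le1$, and consequently $p_2\le2$.

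*Step 3: two hidden layers.* Asymptotic notation here refers to $k\to\infty$ with $d$ fixed. Let $\nu=dk$ and $D=\binom n\nu\ge K^\nu\ge k^k$. The monomials $x_S=\prod_{i\in S}x_i$ with $|S|=\nu$ are orthonormal, and
$$\mathbb E[\langle x,y\rangle^\nu x_Sy_{S'}]=\nu!\,\delta_{SS'}.$$

The empirical versions of these inner products and expectations have variance at most $e^{O(k\log k)}/N$. Also $D=e^{O(k\log k)}$, whereas $L\ge k\log^2k$. So with probability tending to one, the three empirical $D\times D$ matrices are within $1/2$ of their means in operator norm.

For a unit vector $a\in\mathbb R^D$ it follows that
$$h_a=\frac1N\sum_y\Big(\sum_Sa_Sy_S\Big)\langle\cdot,y\rangle^\nu\in2\,\mathrm{co}\{\langle\cdot,y\rangle^\nu\}.$$
Pairing with $\sum_Sa_Sx_S$ gives $\|h_a\|_{L_2}\ge\nu!/4$ for the uniform measure. Therefore $\mathrm{co}\{f_y^k\}$ contains a $D$-dimensional ball of radius
$$\tfrac18\,\nu!\,K^{-k}(nL)^{-\nu/2}=k^{-k(1/2+1/d+o(1))}.\tag{4}$$

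Put $k'=2dk$. Each coefficient of a polynomial of degree at most $k'$ is bounded by $3^{k'}$ times its supremum on $[-1,1]$. So there is a signed measure $\tau$ on $[-1,1]$, of mass at most $3^{k'}$, with $\int u^j\,d\tau=\delta_{jk}$ for $j\le k'$. Since $|f_y|\le C^d/K$,
$$\Big\|\int\psi_2(uf_y)\,d\tau(u)-c_kf_y^k\Big\|_\infty\le k^{-2k+o(k)}.$$

By (1), $\mathrm{co}\{f_y^k\}$ thus lies within $k^{-2k+o(k)}$ of $k^{o(k)}\,\mathrm{MLP}_2$. With (4), we obtain $\log\mathcal N(\epsilon,\mathrm{MLP}_2)\ge ck^k$ at some $\epsilon=k^{-k(1/2+1/d+o(1))}$, whenever $\Lambda\ge1/d$. Choose $k$ so that this $o(1)$ is at most $1/d$. Letting $d\to\infty$ proves $p_2\ge2$. ■

**Proof (Proposition 8)** We may assume $\xi\le1/(40(w+1))$.

*Step 1: a Boolean function.* Consider the $\pm1$-valued function
$$\tfrac12(z_1z_2+z_2z_3+z_3z_4-z_1z_4)$$
on $\{\pm1\}^4$. This function and its iterates were studied by Ambainis [2006] and O'Donnell et al. [2014]. It has degree 2, and it remains nonconstant when any two variables are fixed. Its $i$-fold iterate on $4^i$ variables therefore has degree $2^i$, and at least $3^i$ variables must be fixed to make it constant.

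Let $h_0$ be the product of an even number $m_0$ of copies of the iterate on disjoint variables. It has $n_0=m_04^i$ variables and degree $d_0=m_02^i$. Fixing at most $d_1=m_03^i/2$ variables leaves at least half the copies nonconstant. For large $m_0$, the mean of $h_0$ on every such subcube is therefore at most $1/100$ in modulus. The ratio $d_1/d_0$ tends to infinity with $i$.

*Step 2: a matrix.* For uniform $x,y\in(\{0,1\}^b)^{n_0}$, put $z_t=(-1)^{\langle x_t,y_t\rangle}$ and $h(x,y)=h_0(z)$. For large $b$,
$$1+\operatorname{rank}h\le1+2^{n_0+bd_0}\le2^{2bd_0}.$$

We use the junta theorem of Göös et al. [2016]. There is an absolute $c_0>0$ such that the following holds for all sufficiently large $b$. For every rectangle $R$ there is a nonnegative combination $g$ of indicators of subcubes of codimension at most $d_1$ with
$$|P(R\mid z)-g(z)|\le2^{-c_0b}g(z)+2^{-c_0d_1b}\quad\text{for all }z.$$

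The law of $z$ tends to the uniform law as $b\to\infty$. With $T=2^{c_0d_1b/4}$ and $b$ large, Step 1 thus gives
$$|\mathbb E1_Rh|\le P(R)/50+3T^{-4}.$$

Put $\rho=12/(c_0d_1b)$, and let $u(x)$ and $v(y)$ have norm one in $L_{1+\rho}$. Their parts above height $T$ have $L_1$ norm at most $T^{-\rho}=1/8$. Applying the last inequality to the level sets of the remaining positive and negative parts gives
$$|\mathbb Euvh|\le\tfrac14+\tfrac1{50}+12T^{-2}\le\tfrac12.$$
So $h$ defines an operator of norm at most $1/2$ from $L_{1+\rho}$ to its dual.

*Step 3: a sparse matrix.* Take $m=10\log_2Q$ independent copies $h^{(1)},\dots,h^{(m)}$ on a product space $X\times Y$, and put $h_S=\prod_{i\in S}h^{(i)}$. By Minkowski's inequality, operator norms from $L_r$ to $L_{r'}$ with $r\le r'$ are submultiplicative under tensor products. Hence for every rectangle $R$,
$$|\mathbb E[h_S\mid R]|\le2^{-|S|}P(R)^{-\rho}.$$

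The Gilbert–Varshamov bound supplies a linear code $\mathcal C\subset\mathbb F_2^m$ of size $Q$ and minimum distance at least $m/4$. The function $Q^{-1}\sum_{S\in\mathcal C}h_S$ is the indicator of a set $G\subset X\times Y$. Its rank is at most $(1+\operatorname{rank}h)^m\le Q^{20bd_0}$.

If $P(R)\ge Q^{-1/(2\rho)}$, all terms with $S\ne\emptyset$ have conditional mean at most $Q^{-2}$ in modulus. Then
$$\frac1{2Q}\le P(G\mid R)\le\frac2Q.\tag{5}$$
Choose $i$ so that $c_0\xi d_1/(1000d_0)\ge1/\xi$, and for large $V$ take $b=\lfloor\xi V/(20d_0)\rfloor$. The rank is then at most $Q^{\xi V}$, and (5) holds whenever $P(R)\ge Q^{-V/\xi}$.

*Step 4: sampling.* Draw $N$ independent elements from each of $X$ and $Y$, treating repetitions as distinct vertices. Assertion (a) is clear.

Put $\epsilon_0=N^{-20(w+1)}$, so that (5) applies to rectangles of measure at least $\epsilon_0^2$. Write $G_y$ also for the section of $G$ in $X$, and $G_{\mathbf y}=\bigcap_iG_{y_i}$ for a tuple $\mathbf y$. For fixed $A\subset X$, a random $j$-tuple satisfies
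$$P(A\cap G_{\mathbf y})\le\max\{(2/Q)^jP(A),\epsilon_0\}\tag{6}$$
except with probability $j\epsilon_0$. For $j=1$, a failure of this statement would give a rectangle violating (5). The general case follows by iteration. Similarly, $P(G_y)\ge1/(2Q)$ except with probability $\epsilon_0$. Union bounds and Chernoff's inequality give (b).

Now fix $j\le w+1$ and $\eta$, and put $\Theta=Q^\eta$ and $s_0=\lceil8jV/\eta\rceil$. Then $N^{8j}\le\Theta^{s_0}\le N^{9j}$. Process a sequence of $u\le Q^j/\Theta$ disjoint $j$-tuples of distinct sample indices as follows. For $x\in X$ let $\deg x$ count the tuples accepted so far with $x\in G_{\mathbf y}$. Accept the next tuple if it satisfies (6) for each of the sets $A=\{\deg=i\}$, $0\le i<s_0$.

An acceptance increases $Z=\mathbb E\,\Theta^{\min(\deg,s_0)}$ by at most
$$2^j\Theta Q^{-j}Z+s_0N^{9j}\epsilon_0\le(2^j+1)\Theta Q^{-j}Z.$$
So $Z\le C$ at the end, and $P(\deg\ge s_0)\le CN^{-8j}$. Conditionally on the past, each tuple is rejected with probability at most $s_0j\epsilon_0\le N^{-8j}$.

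Thus more than $u/4$ tuples are rejected with probability at most $2^uN^{-2ju}$. At least $u/2$ sample points have $\deg\ge s_0$ with probability at most $(CN^{1-8j})^{u/2}$. There are at most $N^{ju}$ sequences. With probability tending to one, therefore:

(∗) In every such sequence at most $u/4$ tuples are rejected, and fewer than $u/2$ sample points have $\deg\ge s_0$.

The same holds with $X$ and $Y$ exchanged.

To prove (c), take $j=1$. Suppose a subgraph with sides $I,J$ has minimum degree at least $2s_0$. By symmetry assume $|J|\le|I|$, so that $|J|\le Q^{1-\eta}$. Keep exactly $2s_0$ edges at each vertex of $I$, and process $J$ in order of decreasing degree.

Statement (∗) applies to every initial segment. By partial summation, the rejected vertices carry at most a quarter of the edges. So at least $|I|/2\ge|J|/2$ points have $s_0$ or more accepted neighbours, contradicting (∗).

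To prove (d), take $j=w+1$, $\eta=1/2$ and $u=\lfloor Q^{w+1/2}\rfloor$. Suppose there were $u$ disjoint tuples, each with at least $M/Q^w$ common points in $I$. Counting incidences with the points of degree below $s_0$ would give
$$\tfrac34u\,(M/Q^w-u/2)\le s_0M,$$
which is false for large $Q$. So a maximal disjoint family of such tuples has fewer than $u$ members. Let $J$ be its union. ■

**Proof (Proposition 9)** (a) Let $J$ index the $\lfloor Q^{1-\eta}\rfloor$ sets with the largest traces on $I$. Using (c), successively remove vertices of small degree from the graph on $I\times J$. This assigns each edge to one of its endpoints, with at most $s$ edges per vertex. In particular,
$$\sum_{y\in J}|G_y\cap I|\le s(M+|J|),\qquad|G_y\cap I|\le\Delta:=s(1+M/|J|)\quad\text{for }y\notin J.\tag{7}$$
Assign all edges at a vertex $y\notin J$ to $y$. For $f$ attached to $y$, let $f^\circ$ agree with $f$ at those $x$ to which the edge $xy$ is assigned, and vanish elsewhere.

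At each point, at most $(sk_0)^j$ of the products $f_1^\circ\cdots f_j^\circ$ are nonzero. Their class thus has $\gamma\le C^j$ and at most $C^jM$ members, so $\lambda\le C^j\sqrt\kappa$.

Each difference $f_1\cdots f_j-f_1^\circ\cdots f_j^\circ$ is bounded by 1 and supported on at most $j\Delta$ points. If $M\le Q^{1-\eta}$, then $\Delta\le C$, and the $\ell_1$ bound in Proposition 3(b) applies. Otherwise $\log N\le C\kappa$, and the first bound there applies with $\gamma\le\sqrt{j\Delta}$. This proves (2).

(b) Choose distinct $\mathbf v_y$ and independent uniform $\mathbf u_x$. For $y\ne y'$ we have $\mathbb E\langle\chi_y,\chi_{y'}\rangle^2=|G_y\cap G_{y'}|/N^2$. By Proposition 8(b), some choice of labels has $T_1\ge1/(4Q)$ and $T_2\le24/(NQ^2)$. Apply Proposition 4. ■

**Proof (Theorem 10)** Assign to each $t\ge2$ a level $l(t)\ge0$, so that every level occurs infinitely often.

*Step 1: the components.* For component $t$ write $l=l(t)$ and $V=V_l$. If $l\ge1$, take $\psi_l$ for $\Lambda=1/t$. Choose a large $k$ such that its cosine coefficient $c_k$ satisfies (1), and put
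$$\log_2Q=\lceil k(\log^{[l]}k)^2\rceil.$$
If $l=0$, take $k=1$ and $Q$ large.

Take a system from Proposition 8 with $\xi=1/(8w^2)$ that satisfies (c) for $\eta=\frac12,\dots,\frac1t$. Take labels of length $n=\lceil\log_2N\rceil$ from Proposition 9(b). Define
$$\theta_y(x)=\frac\pi k\langle\mathbf u_x,\mathbf v_y\rangle,\qquad F_t=\{1_{G_y}\cos\theta_y,\ 1_{G_y}\sin\theta_y:y\le N\}.$$

For $l\ge1$ we have $n/k=O((\log^{[l]}k)^2)=o(\log^{[l-1]}k)$ and $\log(1/|c_k|)\le2k\log^{[l]}k$. We can therefore choose $k$ so large that
$$\exp^{[l-1]}\big(te^{2\pi n/k}\big)\le e^k\le Q^{1/t},\qquad|c_k|\ge Q^{-1/t}.\tag{8}$$
We also require $Q\to\infty$ as $t\to\infty$. Let $F$ be the glued class, and fix $\Lambda$ and a depth $l_0$. Constants below are uniform in $t$, since $V\in[V_0,wV_0]$.

*Step 2: the lower bound.* Suppose $l(t)=l_0\ge1$ and $t\ge1/\Lambda$. The function $\frac121_{G_y}\cos(\theta_y-\phi)$ lies in $\mathrm{co}F_t$, and
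$$\frac1{2\pi}\int_0^{2\pi}\psi_l\big(\tfrac121_{G_y}\cos(\theta_y-\phi)\big)\cos k\phi\,d\phi=\frac{c_k}21_{G_y}\cos k\theta_y=\frac{c_k}2\chi_y.$$
So $c_k\chi_y/2$ lies in the closure of $\mathrm{MLP}_{l_0}$. If $l_0=0$, then $\chi_y\in F_t$ already. By (3) and (8), the metric entropy is at least $cQ^V$ at scale $cQ^{-(V+1)/2-1/t}$. Hence $p_{l_0}\ge q(V_{l_0})$.

*Step 3: the upper bound.* We verify Proposition 6, with $I'=I$, for every $\alpha\in(\frac12-\frac1{2V_{l_0}},1)$. If $M=|I|\le Q^{V_{l_0}}$, this follows from (2) with $\eta$ small. That covers all components with $l(t)\le l_0$.

It remains to treat $l(t)>l_0$ and $M>Q^{V_{l_0}}\ge Q^{V/w}$. We take $V^*$ large enough that Proposition 8(d) applies, and let $J$ be the set it provides. Call a tuple $\mathbf y$ *heavy* if $|I\cap G_{\mathbf y}|\ge M/Q^w$. The indicators of the other tuples have
$$\gamma\le\sqrt{M/Q^w}\le M^{\frac12-\frac w{2V}}.$$

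We next count the heavy tuples with entries in $J$. Let $|A|\ge M/Q^w$ and $\phi_y=|A\cap G_y|/|A|$. By (7) with $\eta=1/2$, the largest $\lfloor\sqrt Q\rfloor$ of the $\phi_y$ have bounded sum, and the others are at most $C/\sqrt Q$. Since $|J|\le Q^{w+1}$,
$$\sum_{y\in J}\phi_y^{2w+2}\le C.$$
Initial segments of heavy tuples are heavy. By induction on $j$, the sum of $(|I\cap G_{\mathbf y}|/M)^{2w+2}$ over heavy $\mathbf y\in J^j$ is therefore at most $C^j$. So there are at most $C^jQ^{w(2w+2)}$ heavy tuples of length at most $j$ with entries in $J$.

The indicator of any heavy $j$-tuple is the indicator of one of these tuples times at most $w$ further indicators $1_{G_y}$, by Proposition 8(d). By the rank bound and Proposition 3(a), the heavy indicators have
$$\gamma\le C^jQ^{w(w+1)}Q^{w\xi V}\le C^jQ^{V/(4w)}\le C^jM^{1/4},$$
provided $V^*$ is large.

Finally, $e^{i\theta_y(x)}$ is a product of $n$ factors of the form $1+(e^{i\pi/k}-1)uv$ with $u,v\in\{0,1\}$. Its complex factorization norm is therefore at most $e^{\pi n/k}$, and this also bounds $\gamma(\{\cos\theta_y,\sin\theta_y\})$. We have $w/V\ge1/V_{l_0}$ and $\log|F_t^j|\le Cj\kappa$. Combining these bounds,
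$$\lambda(F_t^j|_I)\le\sqrt\kappa\,M^{\frac12-\frac1{2V_{l_0}}}\big(Ce^{\pi n/k}\big)^j.$$

Because $l_0\le l(t)-1$, Proposition 5(a) and (8) give
$$\mathcal A_{l_0}\big(2Ce^{\pi n/k}\big)\le Q^{1/t}\le M^{1/t}$$
for all large $t$. Proposition 6 now yields $p_{l_0}\le q(V_{l_0})$. ■

**Proof (Theorem 11)** Choose $\xi$ small and $V$ large, so that $V'=V/k+\xi V+1$ satisfies $V\ge(k-\delta)V'$. For component $t$ take a system from Proposition 8 that satisfies (c) for $\eta=\frac12,\dots,\frac1t$, with $Q\to\infty$ as $t\to\infty$.

Take labels of length $n=k\lceil(\log_2N)/k\rceil$ and cut them into $k$ equal blocks. Let $F_t$ consist of the functions
$$1_{G_y}(x)\,\tfrac12\big(1\pm(-1)^{\langle\mathbf u_x^{(i)},\mathbf v_y^{(i)}\rangle}\big),\qquad y\le N,\ i\le k.$$
Then $\chi_y\in2^k\mathrm{co}F_t^k$. So (2), (3) and Proposition 6, applied at depth zero to $F^k$, give $p(\mathrm{co}F^k)=q(V)$.

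The span of $F_t$ has dimension at most $Q^{\xi V}(1+k2^{n/k})\le CQ^{V'-1}$. Use this bound when $M\ge Q^{V'}$, and use (2) otherwise. For every $\eta>0$ and all large $t$ we obtain
$$\lambda(F_t|_I)\le C_\eta M^{\frac12-\frac1{2V'}+\eta}.\tag{9}$$
Hence $p(\mathrm{co}F)\le q(V')$. In particular, $F$ has finite VC dimension.

The theorem of Banaszczyk [1998] states that any vectors of norm at most one have a signed sum in $5B$, for every convex body $B$ of Gaussian measure at least $1/2$. By Markov's inequality, the discrepancy of a class is therefore at most $10\lambda$. Colouring the components separately and using (9) gives the upper bound on the discrepancy of $F$.

Conversely, if $\mathrm{co}F^k$ $\epsilon$-shatters $M$ points, then $F^k$ has discrepancy at least $\epsilon M$ on them. Since $p(\mathrm{co}F^k)=q(V)$, this happens for infinitely many $M$ with $\epsilon=M^{-\frac12-\frac1{2V}-o(1)}$. ■
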